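# Horizon-Free Regret for Iterative Learning Control Without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative learning control improves a plan of $T$ actions over $N$ rollouts on a real system. The regret guarantee of Agarwal, Hazan, Majumdar and Singh requires the exact dynamics of every rollout. We show that the model can be removed with no loss in the rate in $N$. For unknown stable linear systems whose dynamics, disturbances and convex costs all change adversarially, we give an efficient algorithm that sees only the costs it incurs and has average regret $\tilde O(N^{-1/2})$ against the best plan on the real system. The bound does not depend on $T$, and its rate is optimal even for a learner that knows the model. A second, inefficient algorithm also competes with the best disturbance-action policy of each rollout, with planning regret $\tilde O(N^{-1/2}+T^{-1/4})$. The main tool is a method for bandit optimization of a chain of overlapping convex functions, whose regret is governed by the dimension of one link.

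## 1 Introduction

A robot arm that repeats a motion can use each attempt to improve the next. Attempts are costly, a motion may consist of thousands of control inputs, and the available simulator is wrong in ways that change as the payload, friction and temperature change. How many rollouts does it take to do as well as the best plan *for the real arm*?

Agarwal, Hazan, Majumdar and Singh [1] cast this problem, iterative learning control (ILC), as regret minimization. In rollout $i$ the state follows

$$x_{t+1}=A^i_tx_t+B^i_ta_t+w^i_t,\qquad t=1,\dots,T, \tag{1.1}$$

and the learner pays the average $J_i$ of convex stage costs $c^i_t(x_t,a_t)$. Their benchmark combines one open-loop plan $u$ with a disturbance-feedback gain $M$ chosen separately for each rollout:

$$\boxed{\ \textbf{Planning Regret}=\frac1N\sum_{i=1}^N J_i(\text{learner})-\min_{u}\frac1N\sum_{i=1}^N\min_M J_i(u,M)\ }$$

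They bound it by $\tilde O(N^{-1/2}+T^{-1/2})$ when the learner is given $A^i_t,B^i_t$ and the cost gradients. A wrong model can be accommodated by absorbing its error into $w^i_t$. But model error depends on the actions, while the benchmark holds $w^i_t$ fixed. The comparison is then no longer with what another plan would have cost on the real system.

There are two standard ways to avoid the model. One treats the whole plan as a point in a convex bandit problem, and needs a number of rollouts polynomial in $T$. The other estimates gradients stage by stage from random perturbations, and needs $\Delta^{-4}$ rollouts to reach regret $\Delta$.

We show that $\tilde O(\Delta^{-2})$ rollouts suffice at every horizon. The learner needs no simulator, state measurements, cost gradients or smoothness. The table omits logarithms and polynomial factors in the per-step dimensions and the memory of the system. Its third row is a routine adaptation of the cited methods.

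| Method | Learner sees | Benchmark | Average regret |
|---|---|---|---|
| iGPC [1] | dynamics, disturbances, cost gradients | plan and per-rollout gains | $N^{-1/2}+T^{-1/2}$ |
| Convex bandits [4] | total cost | plan | $T^{3/2}N^{-1/2}$ |
| One-point gradients [11, 13] | stage costs | plan | $N^{-1/4}$ |
| **Theorem 3.1** | stage costs | plan | $N^{-1/2}$ |
| **Theorem 3.2** (inefficient) | stage costs, disturbances | plan and per-rollout gains | $N^{-1/2}+T^{-1/4}$ |

**Paper structure.** Section 2 defines the setting and Section 3 states the results. Section 4 introduces an abstract *chained convex bandit* game, solves it, and derives Theorem 3.1. The appendices prove three lemmas, the planning regret bound and the lower bounds.

### 1.1 Related Work

**ILC with inaccurate models.** Vemula et al. [20] bound the suboptimality of ILC for linear-quadratic problems in terms of the model error. Balta et al. [5] study its regret under mismatch. Outside special cases, their bounds on average regret vanish only if the mismatch does. We assume no relation between the dynamics of different rollouts, so the system cannot be identified.

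**Online control.** On a single trajectory with adversarial disturbances and convex costs, Hazan, Kakade and Singh [14] obtain total regret $\tilde O(T^{2/3})$ for an unknown time-invariant system. With bandit feedback, [8, 13] obtain $\tilde O(T^{3/4})$, and $\tilde O(\sqrt T)$ is known for smooth, strongly convex costs [19]. These works compete with stationary policies. A plan has new parameters at every step. The episodic results of [9] allow changing dynamics but reveal them to the learner.

**Bandit convex optimization.** In dimension $D$, total regret $\tilde O(\mathrm{poly}(D)\sqrt N)$ was achieved efficiently by Bubeck, Lee and Eldan [7]. The factor was improved to $D^{3.5}$ in [12] and to $D^{3/2}$ in [4]. Our lower approximation of a convex function is a relative of the surrogates in [7, 16]. Paying for exploration with a log-determinant comes from the online Newton methods [12, 16], and lifting by a constant coordinate to gain negative regret terms appears in [17].

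The algorithms of [4, 7, 12] keep a global focus region and restart globally. In a long plan, the comparator may leave the trusted region at some stages and stay inside it at others. We replace focus regions and restarts by a rescaling performed separately at each stage.

**Local feedback.** For linear losses, observing each component of the loss is known to reduce regret [3, 21]. We know of no earlier $\sqrt N$ bound for overlapping convex losses that avoids a polynomial dependence on the ambient dimension.

## 2 Problem Setting

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_W=(v^\top Wv)^{1/2}$. Vectors and matrices indexed by subsets of coordinates are extended by zeros when added. Throughout, $N\ge2$, and $O(\cdot)$ hides only absolute constants.

### 2.2 Basic Definitions

**Definition 2.1 (Model-free planning).** An adversary fixes in advance the initial state, dynamics, disturbances and costs of $N$ rollouts of length $T$. At step $t$ of rollout $i$, the learner picks an action $a_t$ from a convex set $\mathcal A\subseteq\mathbb R^d$ containing $0$. It then observes the number $y^i_t=c^i_t(x_t,a_t)$, which is normalized to lie in $[0,1]$. The cost of the rollout is $J_i=\frac1T\sum_ty^i_t$.

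Our proofs use one property of the system.

**Definition 2.2.** The game is *$(h,\varepsilon)$-convex* if there are convex functions $f^i_t:\mathcal A^h\to[0,1]$ such that, for every sequence of actions in $\mathcal A$,
$$|y^i_t-f^i_t(a_{t-h+1},\dots,a_t)|\le\varepsilon .$$
Arguments with nonpositive indices are ignored. The learner knows $h$ and $\varepsilon$.

This covers the stable systems of [1].

**Assumption 2.3.** The dynamics are (1.1), with $\|A^i_t\|\le1-\delta$ and $\|B^i_t\|\le\kappa$. Actions in $\mathcal A$ have norm at most $U$. Each $c^i_t$ is convex, and is $G$-Lipschitz in the state on the reachable states. We take $G,\kappa,U\ge1$.

**Lemma 2.4.** Under Assumption 2.3 the game is $(h,1/N)$-convex with $h=1+\lceil\delta^{-1}\log(G\kappa UN/\delta)\rceil$.

*Proof.* Let $f^i_t$ be the stage cost when all actions up to time $t-h$ are replaced by $0$. It is convex because the state is affine in the actions. The replacement moves $x_t$ by at most $\kappa U(1-\delta)^{h-1}/\delta$. ∎

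The state dimension plays no role. A stabilizing linear feedback can be absorbed into $A^i_t$ and $c^i_t$, and an unknown linear sensor into $c^i_t$. Definition 2.2 also admits nonlinear systems whose stage costs are nearly convex in the recent actions.

### 2.3 Policy Classes

**Plans.** Let $\mathcal U$ be closed and convex, with $[-r,r]^d\subseteq\mathcal U\subseteq[-1,1]^d$ for some $r>0$. A plan $u\in\mathcal U^T$ plays $a_t=u_t$.

**Disturbance-action policies.** Suppose that before acting the learner also sees a signal $s^i_t\in\mathbb R^q$, fixed in advance by the adversary. The policy $(u,M)$ plays $a_t=u_t+Ms^i_t$, where $u_t\in[-1,1]^d$ and $M\in[-1,1]^{d\times q}$. With $s^i_t=\gamma\,(w^i_{t-1},\dots,w^i_{t-L})$, this class contains the policies of [1] with memory $L$ and gain bound $\gamma$.

### 2.4 Regret on the Real System

Let $J_i(u)$ and $J_i(u,M)$ be the costs that these policies would incur on the true system of rollout $i$. Planning regret is the boxed quantity in Section 1. The *open-loop regret* is
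$$\frac1N\sum_iJ_i(\text{learner})-\min_{u\in\mathcal U^T}\frac1N\sum_iJ_i(u).$$

## 3 Main Algorithm and Results

**Theorem 3.1.** In every $(h,\varepsilon)$-convex game with $\mathcal A=\mathcal U$, Algorithm 1 has expected open-loop regret
$$O\!\left((dh)^5\log^4\frac{dhN}{r}\cdot\Big(\frac1{\sqrt N}+\varepsilon\Big)\right).$$
Under Assumption 2.3 this is $\tilde O\big((d/\delta)^5/\sqrt N\big)$, for every $T$. Given a separation oracle for $\mathcal U$, the expected running time is $T\cdot\mathrm{poly}(d,h,N,\log\frac1r)$.

In the running time, we count the solution of a semidefinite program or a smooth convex minimization as a polynomial-time operation. We do not track numerical precision.

> **Algorithm 1 (Model-free ILC).**
> 1. Split the horizon into consecutive blocks of $hN$ steps. The last block may be shorter.
> 2. Give each block its own copy of Algorithm 3. Its variables are the block's actions, preceded by $h-1$ dummy actions. Window $t$ consists of $a_{t-h+1},\dots,a_t$, with constraint set $\mathcal U^h$.
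> 3. In each rollout, play the actions proposed by the copies and return the observed stage costs. In every block except the first, report $0$ for the first $h-1$ costs.

Treating $(u_t,M_t)$ as the action at time $t$ extends Theorem 3.1 to time-varying gains shared by all rollouts, with $d(q+1)$ in place of $d$. The next theorem allows a different gain in each rollout, as in [1].

**Theorem 3.2.** Suppose that the game is $(h,1/N)$-convex, and that $\mathcal A$ contains $u+Ms^i_t$ whenever the entries of $u$ and $M$ lie in $[-2,2]$. There is an algorithm, not efficient, whose expected planning regret is at most
$$\mathrm{poly}(d,h,q,\log N)\cdot\big(N^{-1/2}+T^{-1/4}\big).$$

Standard constructions show that the rate in $N$, the stagewise feedback and a polynomial dependence on the memory are all necessary.

**Proposition 3.3.** Let $d=1$. Every algorithm has worst-case expected open-loop regret at least

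(a) $\Omega(N^{-1/2})$, even if it knows the dynamics and sees the cost functions after each rollout;

(b) $\Omega(\min\{1,T/\sqrt N\})$ if it observes only $J_i$, even in $(1,0)$-convex games;

(c) $\Omega(\min\{1,h/\sqrt N\})$ in $(h,0)$-convex games with $T=h\ge2$.

Part (a) also holds for planning regret.

## 4 Algorithm and Analysis

States do not appear again, and $x$ now denotes a vector of decisions.

### 4.1 Chained Convex Bandits

**Setting.** A *chain* is a sequence of windows $I_1,\dots,I_n\subseteq[D]$, each of size $k$, such that every coordinate belongs to a nonempty run of consecutive windows. For $x\in\mathbb R^D$, let $x_t$ be its restriction to $I_t$. For a matrix $V$ with $D$ rows, let $V_t$ be the submatrix of rows in $I_t$.

The decision set is $K=\{x:x_t\in K_t\text{ for all }t\}$, where each $K_t$ is closed and convex and $[-r,r]^k\subseteq K_t\subseteq[-1,1]^k$. The adversary fixes convex functions $f^i_t:K_t\to[0,1]$. In round $i$ the learner plays $x^i\in K$ and sees numbers $y^i_t\in[0,1]$ with $|y^i_t-f^i_t(x^i_t)|\le\varepsilon$. The errors may depend on the play.

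**Theorem 4.1.** Algorithm 3 plays in $K$, and for every $x\in K$,
$$\frac1{Nn}\,\mathbb E\sum_{i,t}\big(f^i_t(x^i_t)-f^i_t(x_t)\big)=O\!\left(k^5\log^4\frac{knN}r\cdot\Big(\frac1{\sqrt N}+\varepsilon\Big)\right).$$
It calls Algorithm 2 at most $O\big(nk^2(N+\log\frac kr)\big)$ times in expectation.

We may assume $\varepsilon\le1/8$, since otherwise any play meets the bound. The proof uses three lemmas, proved in Appendix A.

**An estimable lower bound on a convex function.** Let $j=2(k+\lceil\log_2N\rceil)$ and $\omega(\xi)=(1-\|\xi\|^2)_+$ on $\mathbb R^k$. Let $p_0=\omega^j/Z$ be normalized to be a density. Let $\pi$ be the mixture that gives weight $1-1/N$ to $p_0$ and weight $1/N$ to the uniform density on the unit ball. Define
$$\mathsf g(\xi)=\frac{\omega^{j-1}}{Z\pi}\,2j\,\xi,\qquad \mathsf H(\xi)=\frac{\omega^{j-1}}{Z\pi}\,\big(2j\,\xi\xi^\top-\omega I\big).$$

**Lemma 4.2.** We have $\|\mathsf g\|,\|\mathsf H\|\le8j$. Let $f$ be a convex $[0,1]$-valued function on a convex set containing the unit ball. For $\xi\sim\pi$, put $g=\mathbb E[f(\xi)\mathsf g(\xi)]$ and $H=\mathbb E[f(\xi)\mathsf H(\xi)]$. Then $H\succeq0$, and for every $\zeta$ in the domain and every $\|\beta\|\le1$,
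$$\langle g,\zeta\rangle+\beta^\top H\zeta-2\operatorname{tr}H\le f(\zeta)-\mathbb Ef(\xi)+1/N .$$
If $f$ is Lipschitz on the ball, then $H=\int p_0\,\nabla f\,\xi^\top$.

The inequality holds however far $\zeta$ is from the ball. This is why we need no focus region.

**Exploring all windows at once.** Each window will ask to be explored in its own ellipsoid. Since the windows overlap, these requests may conflict. The next lemma says that either one perturbation meets them all approximately, or the requests taken together certify that one of them is too wide. Put
$$\Gamma_0=\sqrt k\,(1+\lceil\log_2n\rceil).$$

**Lemma 4.3.** Let $S_1,\dots,S_n$ be positive definite matrices on the windows of a chain, and let $\theta>0$. By solving one semidefinite program we can find one of the following.

(i) A matrix $V\in\mathbb R^{D\times k}$ with $S_t\preceq V_tV_t^\top\preceq(\Gamma_0/\theta)^2S_t$ for all $t$.

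(ii) An index $t$ and vectors $a\in\mathbb R^{I_t}$, $b_s\in\mathbb R^{I_s}$ with $a=\sum_sb_s$, $\|a\|_{S_t}=1$ and $\sum_s\|b_s\|_{S_s}\le\theta$.

**A potential that adds over windows.** Write $\tilde x_t=(1,x_t)\in\mathbb R^{k+1}$. The algorithm keeps a center $\mu\in\mathbb R^D$ and positive definite $(k+1)\times(k+1)$ matrices $W_t$, with $\rho_t:=\|\tilde\mu_t\|_{W_t}\le1$. For a comparator $x$, define
$$C_t=[\,-\mu_t\ \ I\,],\qquad S_t=C_tW_t^{-1}C_t^\top,\qquad z_t=x_t-\mu_t=C_t\tilde x_t,\qquad \nu_t=\|\tilde x_t\|_{W_t}.$$
Cauchy–Schwarz gives $\langle a,C_tv\rangle\le\|a\|_{S_t}\|v\|_{W_t}$ for all $a$ and $v$. In particular,
$$\|z_t\|_{S_t^{-1}}\le\nu_t. \tag{4.1}$$

Let $\alpha=\frac1{8(k+1)}$, $\phi(\rho)=\rho-\log(1+\rho)$ and $R(x)=\sum_t\phi(\|\tilde x_t\|_{W_t})$. The potential is
$$\Psi(x)=\sum_t\big(\nu_t-\alpha\log\det W_t\big)-R(\mu)-\langle\nabla R(\mu),x-\mu\rangle .$$
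Expanding the last two terms gives $\Psi=\sum_t\psi_t$, where
$$\psi_t=\nu_t-\frac{\tilde\mu_t^\top W_t\tilde x_t}{1+\rho_t}+\log(1+\rho_t)-\frac{\rho_t}{1+\rho_t}-\alpha\log\det W_t. \tag{4.2}$$

> **Algorithm 2 (Update).** The inputs are vectors $g_t$, symmetric matrices $E_t$ and scalars $\theta_t$. Unspecified inputs are zero.
> 1. For all $t$, set $W_t\leftarrow(1-\theta_t)^2\,(W_t+C_t^\top E_tC_t)$.
> 2. With $R$ defined by the new $W_t$, set $\mu\leftarrow\arg\min_{x\in\mathbb R^D}\big\{R(x)-\langle\nabla R(\mu),x\rangle+\sum_t\langle g_t,x_t\rangle\big\}$.
> 3. For all $t$, set $W_t\leftarrow W_t/\max\{1,\|\tilde\mu_t\|^2_{W_t}\}$.

Step 3 takes the place of a restart. It discards curvature in a window whose center has moved away, and it never increases the potential.

**Lemma 4.4.** Suppose that $\|g_t\|_{S_t}\le\frac18$, $S_t^{1/2}E_tS_t^{1/2}\succeq-\frac12I$ and $0\le\theta_t\le\frac14$ for all $t$. Then Update is well defined. For every $x$, it increases $\Psi(x)$ by at most
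$$\sum_t\Big[\langle g_t,z_t\rangle+\frac{z_t^\top E_tz_t}{2\nu_t}-\alpha\log\det(I+S_tE_t)+16\|g_t\|^2_{S_t}-\frac{\theta_t\nu_t}8+\frac{\theta_t}2\Big],$$
where all quantities are evaluated before the update.

Now set
$$\Gamma=\frac{4\Gamma_0}\alpha,\qquad\lambda=\frac\alpha{\Gamma^2},\qquad\Lambda=\frac{16j}\lambda,\qquad\eta=\frac1{4\Lambda\sqrt N}.$$

> **Algorithm 3 (Chained bandit descent).** Start with $\mu=0$ and $W_t=I/(k+1)$. In each round $i$:
> 1. **Cut.** Test whether the points $\mu_t\pm\lambda\Gamma\sqrt k\,S_t^{1/2}e_l$ lie in $K_t$, for all $t$ and all $l\le k$. If such a point $v$ does not, take $a$ with $\|a\|_{S_t}=1$ and $\langle a,\cdot\rangle\le\langle a,v\rangle$ on $K_t$. Call Update with $g_t=\frac\alpha{32}a$ and $E_t=\frac\alpha{16}aa^\top$, and repeat Step 1.
> 2. **Transfer.** Apply Lemma 4.3 with $\theta=\alpha/4$. In case (ii), call Update with $E_t=aa^\top$ and with $\theta_s=4\|b_s\|_{S_s}$ for all $s$, and return to Step 1. In case (i), keep $V$.
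> 3. **Play.** Draw $\xi\sim\pi$ and play $x^i=\mu+\lambda V\xi$.
> 4. **Learn.** Call Update with, for all $t$,
> $$g_t=\frac\eta\lambda\,y^i_t\,V_t^{-\top}\mathsf g(\xi),\qquad E_t=\frac{2\eta}\lambda\,y^i_t\,V_t^{-\top}\mathsf H(\xi)V_t^{-1},\qquad\theta_t=8\eta\Lambda\varepsilon .$$

Cuts and transfers use no rollouts.

*Proof of Theorem 4.1.* The convex hull of the points tested in Step 1 contains $\{\mu_t+\lambda\Gamma S_t^{1/2}v:\|v\|\le1\}$. This ellipsoid contains $x^i_t$, so $x^i\in K$. Fix a comparator $x\in K$.

*Cuts lower the potential.* Put $c=\alpha/32$. By separation, $\langle a,z_t\rangle\le\lambda\Gamma\sqrt k\le\alpha/8$. By (4.1), $\langle a,z_t\rangle^2/\nu_t\le|\langle a,z_t\rangle|$. Lemma 4.4 bounds the change in $\Psi(x)$ by
$$c\big(\langle a,z_t\rangle+|\langle a,z_t\rangle|\big)-\alpha\log(1+2c)+16c^2\le\frac{\alpha c}4-\alpha c+\frac{\alpha c}2=-\frac{\alpha^2}{128}.$$

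*Transfers lower the potential.* Since $a=\sum_sb_s$, (4.1) gives
$$\frac{\langle a,z_t\rangle^2}{2\nu_t}\le\frac12|\langle a,z_t\rangle|\le\frac12\sum_s\|b_s\|_{S_s}\nu_s=\sum_s\frac{\theta_s\nu_s}8 .$$
Also $\sum_s\theta_s\le\alpha$. The change is therefore at most $\alpha/2-\alpha\log2\le-\alpha^2/128$.

*The learning step.* We have $\|V_t^{-1}S_t^{1/2}\|\le1$. Hence $\|g_t\|_{S_t}\le\eta\Lambda/2\le1/8$ and $\|S_t^{1/2}E_tS_t^{1/2}\|\le\eta\Lambda\le1/4$. Also $\theta_t\le1/4$, so Lemma 4.4 applies. Fix $t$ and put
$$\zeta=\frac{V_t^{-1}z_t}\lambda,\qquad\beta=\frac{V_t^{-1}z_t}{\nu_t},\qquad Q=\Gamma^2V_t^{-1}S_tV_t^{-\top}.$$
Then $\|\zeta\|\le\nu_t/\lambda$, $\|\beta\|\le1$ and $I\preceq Q\preceq\Gamma^2I$. Since $\alpha/\lambda=\Gamma^2$,
$$\langle g_t,z_t\rangle+\frac{z_t^\top E_tz_t}{2\nu_t}-\alpha\operatorname{tr}(S_tE_t)=\eta\,y^i_tX,\qquad X=\langle\mathsf g,\zeta\rangle+\beta^\top\mathsf H\zeta-2\operatorname{tr}(Q\mathsf H),$$
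and $|X|\le\Lambda\nu_t+\Lambda/8$.

The inequality $\log(1+s)\ge s-s^2$ for $s\ge-1/2$ gives
$$-\alpha\log\det(I+S_tE_t)\le-\alpha\operatorname{tr}(S_tE_t)+\eta^2\Lambda^2/8 .$$
Replacing $y^i_t$ by $f^i_t(x^i_t)$ costs at most $\eta\varepsilon|X|$. The part of this cost that involves $\nu_t$ is cancelled by $-\theta_t\nu_t/8$. So the $t$-th term in Lemma 4.4 is at most
$$\eta f^i_t(x^i_t)X+5\eta\Lambda\varepsilon+5\eta^2\Lambda^2 .$$

Apply Lemma 4.2 to $\xi\mapsto f^i_t(\mu_t+\lambda V_t\xi)$. Since $H\succeq0$ and $Q\succeq I$, we have $\operatorname{tr}(QH)\ge\operatorname{tr}H$, and so
$$\mathbb E_\xi\big[f^i_t(x^i_t)X\big]\le f^i_t(x_t)-\mathbb E_\xi f^i_t(x^i_t)+1/N .$$

*Summation.* Let $\mathrm{Reg}(x)$ be the left side of the theorem, and let $\mathsf m$ be the number of cuts and transfers. Initially $\psi_t\le2+\log(k+1)$. Adding up all changes gives
$$\eta N\,\mathrm{Reg}(x)+\frac{\mathbb E\Psi_{\rm end}(x)}n+\frac{\alpha^2\,\mathbb E\mathsf m}{128n}\le3+\log(k+1)+5\eta\Lambda\varepsilon N. \tag{4.3}$$

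*A lower bound on the potential.* Since $\rho_t\le1$, (4.2) gives $\psi_t\ge\nu_t/2-\alpha\log\det W_t$. Let a bar denote the average over comparators $x\in\{\pm r\}^D\subseteq K$. By Jensen's inequality, each diagonal entry of $W_t$ is at most $(\bar\nu_t/r)^2$. Hadamard's inequality then gives
$$\alpha\log\det W_t\le\frac14\log\frac{\bar\nu_t}r,\qquad\text{and hence}\qquad\bar\psi_t\ge\frac14\Big(\bar\nu_t-\log\frac1r\Big). \tag{4.4}$$
In particular $\bar\Psi$ is bounded below, so the loop in Steps 1 and 2 terminates.

Average (4.3) over $\{\pm r\}^D$, and use (4.4) and $\mathrm{Reg}\ge-1$. This gives $\mathbb E\mathsf m=O\big(nk^2(N+\log\frac kr)\big)$. It also gives $\mathbb E\frac1n\sum_t\bar\nu_t=O(kN/r)$ at the end of the game. By (4.4) and concavity of the logarithm, every $x$ satisfies
$$\mathbb E\Psi_{\rm end}(x)/n\ge-O\big(\log(kN/r)\big).$$
Returning to (4.3),
$$\mathrm{Reg}(x)=O\Big(\frac{\Lambda\log(kN/r)}{\sqrt N}+\Lambda\varepsilon\Big).$$
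Finally, $\Lambda=O\big(k^4(k+\log N)\log^2(2n)\big)$. ∎

### 4.2 Proof of Theorem 3.1

Each copy in Algorithm 1 faces a chained convex bandit with $k=dh$ and $n\le hN$. Its losses are the functions of Definition 2.2, replaced by zero at the stages where $0$ is reported. Those stages make up at most a $1/N$ fraction of the horizon. At all other stages, the true costs of both the learner and the best plan are within $\varepsilon$ of these functions.

Apply Theorem 4.1 to the restriction of the best plan to each block, with its dummy actions set to zero. Averaging the bounds, weighted by block length, gives the regret bound. Summing the numbers of updates over the blocks gives the running time. ∎

### 4.3 Proof Outline for Theorem 3.2

With a separate gain in each rollout, the blocks can no longer be learned separately. A change of plan may help only if all the gains change with it, and the learner must explore along such joint directions.

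We therefore keep a distribution over the plan and the whole sequence of gains. Lemma 4.3 lets us explore each block at the scale of this distribution's mean absolute deviation. At that scale, the curvature term in Lemma 4.2 pays for the exploration. The resulting loss estimates can be heavy-tailed, and we control them with an entropy regularizer that gives more weight to distant points. Appendix B has the full proof.

## 5 Conclusion

For stable linear systems with convex costs, $\tilde\Theta(\Delta^{-2})$ rollouts are necessary and sufficient to come within $\Delta$ of the best plan on the real system. This holds at every horizon, with or without a model, provided that the costs are observed stage by stage.

Several questions remain. The factor $(dh)^5$ is unlikely to be tight. We do not know whether Theorem 3.2 can be achieved efficiently, and we do not claim that its term $T^{-1/4}$ is optimal. Our feedback policies act on measured disturbances. Feedback from the state of an unknown system is a nonconvex problem that these results do not cover.

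## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 4.2

We first show that $\omega^{j-1}/(Z\pi)\le4$, which gives the norm bounds. Where $\omega\ge1/2$, this follows from $\pi\ge p_0/2$. Elsewhere, let $\mathrm{vol}$ be the volume of the unit ball. Then $\pi\ge1/(N\,\mathrm{vol})$ and $Z\ge2^{-k}(3/4)^j\,\mathrm{vol}$, so the ratio is at most $2N2^k(2/3)^j\le2$.

Suppose first that $f$ is smooth and convex on $\mathbb R^k$. Let $p_1=\omega^{j+1}/(2(j+1)Z)$. Then
$$\nabla p_1=-\xi p_0,\qquad\pi\mathsf g=-\nabla p_0,\qquad\pi\mathsf H=\nabla^2p_1 .$$
Integration by parts gives
$$g=\int p_0\nabla f,\qquad H=\int p_0\nabla f\,\xi^\top=\int p_1\nabla^2f\succeq0 .$$
The first expression for $H$ needs only that $f$ is Lipschitz on the ball.

Let $b(\xi)=f(\zeta)-f(\xi)-\langle\nabla f(\xi),\zeta-\xi\rangle\ge0$. Then
$$\int p_0b=f(\zeta)-\int p_0f-\langle g,\zeta\rangle+\operatorname{tr}H .$$
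Since $\nabla b=-\nabla^2f\,(\zeta-\xi)$,
$$\int p_0b\,\langle\beta,\xi\rangle=\int p_1\langle\beta,\nabla b\rangle=-\beta^\top H\zeta+\int p_1\,\beta^\top\nabla^2f\,\xi\le-\beta^\top H\zeta+\operatorname{tr}H .$$
The two left sides have a nonnegative sum, because $1+\langle\beta,\xi\rangle\ge0$ on the ball. Therefore
$$\langle g,\zeta\rangle+\beta^\top H\zeta-2\operatorname{tr}H\le f(\zeta)-\int p_0f. \tag{A.1}$$

By mollification, (A.1) and $H\succeq0$ hold for all Lipschitz convex functions on $\mathbb R^k$. For general $f$, apply them to $f_m(v)=\inf_{v'}\{f(v')+m\|v-v'\|\}$. These functions satisfy $0\le f_m\le f$ on the domain and converge to $f$ on the open ball, so dominated convergence applies. Finally, $\mathbb Ef(\xi)\le\int p_0f+1/N$. ∎

### A.2 Proof of Lemma 4.3

The proof combines semidefinite duality with three classical ideas: matrix completion along a chain [15], the low rank of off-diagonal blocks of the inverse of a banded matrix [2], and the dyadic splitting of a triangle [6].

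Let $\Gamma=\Gamma_0/\theta$, and write $\Sigma_t$ for the principal submatrix of $\Sigma$ on $I_t$. Consider the program
$$\max\{s:\ \Sigma\succeq0,\ \ sS_t\preceq\Sigma_t\preceq\Gamma^2S_t\text{ for all }t\}.$$
It is strictly feasible, and its maximum is attained because the feasible $\Sigma$ are bounded.

*Suppose the value is at least $1$.* We choose the rows of $V$ window by window so that $V_tV_t^\top=\Sigma_t$. At window $t$, the rows already chosen are those in $I_t\cap I_{t-1}$, and they have the correct Gram matrix. Take any square factor of $\Sigma_t$ and apply an orthogonal map to make it agree with those rows. This gives (i).

*Suppose the value is below $1$.* By duality there are $P_t,Q_t\succeq0$, supported on $I_t$, with
$$\sum_tP_t\preceq Q:=\sum_tQ_t,\qquad\Gamma^2\sum_t\operatorname{tr}(S_tQ_t)<\sum_t\operatorname{tr}(S_tP_t). \tag{A.2}$$
Enlarge each $Q_t$ slightly so that $Q\succ0$. Write $P_t=F_tF_t^\top$ and $Q_t=G_tG_t^\top$, where the factors have $k$ columns supported on $I_t$. Let $Y$ be the block matrix with blocks $Y_{st}=G_s^\top Q^{-1}F_t$. Then
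$$F_t=\sum_sG_sY_{st}.$$
Also $\|Y\|\le1$, because with $F=[F_1\cdots F_n]$ we have $Y^\top Y=F^\top Q^{-1}F$ and $FF^\top\preceq Q$.

Fix a cut $m$, and let $\mathcal L=\bigcup_{t\le m}I_t$ and $\mathcal R=\bigcup_{t>m}I_t$. Their intersection lies in $I_m$, and $Q$ has no entries between $\mathcal L\setminus\mathcal R$ and $\mathcal R\setminus\mathcal L$. If $Qv$ is supported on $\mathcal R$, then the equations indexed by $\mathcal L\setminus\mathcal R$ determine $v_{\mathcal L}$ linearly from $v_{\mathcal L\cap\mathcal R}$. So $(Q^{-1})_{\mathcal L,\mathcal R}$ has rank at most $k$. It follows that a submatrix of $Y$ whose block rows and block columns lie on opposite sides of a cut has rank at most $k$, and hence Frobenius norm at most $\sqrt k$. The same bound holds for each $Y_{tt}$.

Let $\Omega$ be the $n\times n$ matrix with entries $\|Y_{st}\|_F$. Halving $[n]$ repeatedly splits its off-diagonal part into $\lceil\log_2n\rceil$ levels. Each level consists of rectangles on opposite sides of a cut, with disjoint row sets and disjoint column sets. Each level therefore has spectral norm at most $\sqrt k$, as does the diagonal. Thus $\|\Omega\|\le\Gamma_0$.

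Let $\gamma_s^2=\operatorname{tr}(S_sQ_s)$, so that $\|G_sv\|_{S_s}\le\gamma_s\|v\|$. By Minkowski's inequality and (A.2),
$$\sum_{t,l}\Big(\sum_s\|G_sY_{st}e_l\|_{S_s}\Big)^2\le\sum_t\Big(\sum_s\gamma_s\Omega_{st}\Big)^2\le\Gamma_0^2\sum_s\gamma_s^2<\theta^2\sum_{t,l}\|F_te_l\|^2_{S_t}.$$
Some pair $(t,l)$ satisfies this strict inequality on its own. Take $a=F_te_l$ and $b_s=G_sY_{st}e_l$, and normalize. This gives (ii). ∎

### A.3 Proof of Lemma 4.4

We follow the potential through each operation, and drop the index $t$ where possible.

*Adding curvature.* Let $W'=W+C^\top EC$. Since $\|Cv\|_{S^{-1}}\le\|v\|_W$, we have $W'\succeq W/2$. Since $C\tilde\mu=0$, neither $W\tilde\mu$ nor $\rho$ changes. By concavity of the square root, $\nu$ grows by at most $z^\top Ez/(2\nu)$. Finally, $\det W'=\det W\cdot\det(I+SE)$.

*Scaling.* Take any matrix and center, with associated values $\nu$ and $\rho$. Let $\psi(s)$ be the value of (4.2) when the matrix is multiplied by $s^2$. Differentiate, and use $\tilde\mu^\top W\tilde x\le\rho\nu$ and $2\alpha(k+1)=1/4$. This gives
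$$s\psi'(s)\ge s\nu\Big(1-\frac{s\rho(2+s\rho)}{(1+s\rho)^2}\Big)+\frac{(s\rho)^2}{(1+s\rho)^2}-\frac14=\frac{s\nu+(s\rho)^2}{(1+s\rho)^2}-\frac14. \tag{A.3}$$

In Step 1 we scale $W'$, and $s\rho\le1$. Hence $\psi'(s)\ge\|\tilde x\|_{W'}/4-1/(4s)$, and $\|\tilde x\|_{W'}$ is at least half of the original $\nu$. Moving from $s=1$ to $s=1-\theta$ therefore changes $\psi$ by at most $-\theta\nu/8+\theta/2$. The resulting matrix satisfies $W''\succeq W/4$ and $\|\tilde\mu\|_{W''}\le1$.

In Step 3 we have $s\rho\ge1$ throughout any rescaling. The right side of (A.3) is then nonnegative, so $\psi$ does not increase.

*The mirror step.* The Hessian of $v\mapsto\phi(\|v\|_{W''})$ is at least $W''/(1+\|v\|_{W''})^2$. Let $D_t(x',\mu)$ be the Bregman divergence of the $t$-th term of $R$, and put $\ell=\|(0,x'_t-\mu_t)\|_{W''}$. Then
$$D_t(x',\mu)\ge\int_0^\ell\frac{\ell-s}{(2+s)^2}\,ds=\frac\ell2-\log\Big(1+\frac\ell2\Big).$$
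With $\gamma=4\|g_t\|_{S_t}\le1/2$, we also have $\langle g_t,x'_t-\mu_t\rangle\ge-\gamma\ell/2$. So the objective in Step 2 is coercive. Minimizing over $\ell$ gives
$$D_t(x',\mu)+\langle g_t,x'_t-\mu_t\rangle\ge\gamma+\log(1-\gamma)\ge-\gamma^2=-16\|g_t\|^2_{S_t}.$$

The new center $\mu'$ satisfies $\nabla R(\mu')=\nabla R(\mu)-\sum_tg_t$. The change in $\Psi(x)$ during Step 2 therefore equals
$$\sum_t\Big[\langle g_t,z_t\rangle-D_t(\mu',\mu)-\langle g_t,\mu'_t-\mu_t\rangle\Big]\le\sum_t\Big[\langle g_t,z_t\rangle+16\|g_t\|^2_{S_t}\Big].$$
Adding the contributions proves the lemma. ∎

## Appendix B: Proof of Theorem 3.2

### B.1 Requisite Definitions

Let $k=d(h+q)$ and $\sigma=N^{-1/2}+T^{-1/4}$. We may assume $2h\sigma\le1$, since otherwise the bound is trivial.

Split the horizon into $m=\lfloor T/\tau\rfloor$ blocks of length $\tau=h\lceil1/\sigma\rceil$, and play $0$ on any remaining steps. Then $m\ge1/(4h\sigma^3)$. In each block we *retain* the last $n=\tau-h+1$ stages. The other stages form an $O(\sigma)$ fraction of the horizon.

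A *cell* is one block of one rollout. In each cell the learner chooses a plan for the block and a single gain. At a retained stage $t$ of rollout $i$, the cost is then within $1/N$ of a convex function $f^i_t(v,M)$, where $v=(u_{t-h+1},\dots,u_t)$. The windows $(v,M)$ of a cell form a chain.

Each $f^i_t$ maps $[-2,2]^k$ to $[0,1]$. Its subgradients on $[-\frac32,\frac32]^k$ therefore have $\ell_1$ norm at most $2$. At a cost of $2\sigma$, we may restrict the comparator's entries to a grid of at most $3/\sigma$ points in $[-1,1]$. Let $\mathcal X$ be the finite set of such comparators $(u,e)$, where $e=(M^1,\dots,M^N)$ lists the gains of all rollouts.

We use the constants
$$\Gamma_1=2k\Gamma_0,\qquad\lambda_1=\frac1{8k^2\Gamma_1^2},\qquad L_1=(k+1)\log\frac3\sigma,$$
$$\Lambda_1=\frac{96j(L_1+1)}{\lambda_1},\qquad\Lambda_2=5k^2\Lambda_1,\qquad\eta_1=\frac\sigma{\Lambda_1},\qquad\eta_2=\frac{\sigma^2}{\Lambda_2}.$$
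Since $1/\sigma\le\sqrt N$ and $n\le2h\sqrt N$, we have $\Lambda_2\le\mathrm{poly}(k,\log N)$.

### B.2 The Regularizer

Fix a retained stage $t$, with plan window $v$, and a distribution $p$ on $\mathcal X$. Let $\vartheta=(P,c)$ consist of an invertible $dh\times dh$ matrix $P$ and a center $c(e)\in\mathbb R^{dh}$ for each $e$. Define
$$\nu_\vartheta(v,e)=1+\|P(v-c(e))\|+\sigma\|P\|_F,\qquad\iota(v,e)=1+\log\frac1{p(v\mid e)},$$
$$R_{t,\vartheta}(p)=\log|\det P|-\mathbb E_p[\nu_\vartheta\,\iota],\qquad R_t(p)=\sup_\vartheta R_{t,\vartheta}(p).$$
The maximization over $P$ is in the spirit of Lewis's change of density [18].

These functions are convex in $p$, because $(a,b)\mapsto a\log(a/b)$ is convex. The Bregman divergence of $R_{t,\vartheta}$ is
$$D_{t,\vartheta}(p',p)=\sum_ep'(e)\sum_v\nu_\vartheta(v,e)\,\mathrm{kl}\big(p'(v\mid e),p(v\mid e)\big),\qquad\mathrm{kl}(a',a)=a'\log\frac{a'}a-a'+a .$$

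The choice $P=I/k$, $c=0$ gives $R_t\ge-O(k\log(k/\sigma))$. On the other hand,
$$R_{t,\vartheta}\le\log|\det P|-\sigma\|P\|_F\le k\log(k/\sigma).$$
Projecting each $c(e)$ onto $[-1,1]^{dh}$ in the norm $\|P\cdot\|$ does not decrease $R_{t,\vartheta}$. So the supremum is attained in a compact set that does not depend on $p$ and has all centers in that cube. We take maximizers from this set.

**Lemma B.1.** Let $\vartheta$ be a maximizer at $p$. Then $\mathbb E_p\nu_\vartheta\le k+1$ and $\nu_\vartheta\le4k^2/\sigma$. For every $a\in\mathbb R^{dh}$ and every real function $\gamma(e)$,
$$\|P^{-\top}a\|\le3\,\mathbb E_p\big[\iota\cdot\big(|\langle a,v\rangle-\gamma(e)|+\sigma\|a\|\big)\big].$$

*Proof.* Optimality under scaling of $P$ gives $\mathbb E_p[(\nu_\vartheta-1)\iota]=dh\le k$. Since $\iota\ge1$, it follows that $\mathbb E_p\nu_\vartheta\le k+1$ and $\|P\|_F\le k/\sigma$. These give the first two claims.

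For the third, scale $a$ so that $b=P^{-\top}a$ is a unit vector. Replace $P$ by $(I+bb^\top)P$, and replace $c(e)$ by $c(e)+(\gamma(e)-\langle a,c(e)\rangle)P^{-1}b$. The determinant doubles, and $\nu_\vartheta$ grows by at most $2|\langle a,v\rangle-\gamma(e)|+\sigma\|a\|$. By optimality, the expectation of $\iota$ times this quantity is at least $\log2\ge2/3$. ∎

### B.3 The Algorithm

Let $\mathcal L:\mathcal X\to\mathbb R$ be the sum of all loss estimates so far. Before each cell, choose $p$ to minimize $\mathbb E_p\mathcal L+\mathcal R(p)$, where
$$\mathcal R(p)=\frac1{\eta_1}\sum_{t\text{ retained}}R_t(p)+\frac n{\eta_2}\sum_ep(e)\log p(e).$$

For a comparator, let $x$ denote its plan on the current block together with its gain for the current rollout. Put $\mu=\mathbb E_px$ and $z=x-\mu$, and define the norm
$$\|a\|_\star=\mathbb E_p|\langle a,z\rangle|+\sigma\|a\|_1 .$$

John's theorem gives matrices $S_t$ with $\|a\|_\star\le\|a\|_{S_t}\le\sqrt k\,\|a\|_\star$ on $\mathbb R^{I_t}$. Apply Lemma 4.3 with $\theta=1/(2\sqrt k)$. Case (ii) would violate the triangle inequality for $\|\cdot\|_\star$. We therefore obtain $V$ with
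$$\|a\|_\star\le\|V_t^\top a\|\le\Gamma_1\|a\|_\star\qquad\text{for all }a\in\mathbb R^{I_t}. \tag{B.1}$$

Draw $\xi\sim\pi$ and play $X=\mu+\lambda_1V\xi$. By (B.1), the entries of $X$ lie in $[-\frac32,\frac32]$. For each retained stage of the cell, add to $\mathcal L$ the function
$$\ell_t=y^i_t\Big(\langle\mathsf g(\xi),\zeta\rangle+\frac{\zeta^\top\mathsf H(\xi)\zeta}{\|\zeta\|}\Big),\qquad\zeta=\frac{V_t^{-1}z_t}{\lambda_1},$$
with value $0$ at $\zeta=0$.

As a function of $\zeta$, this is $32j$-Lipschitz and satisfies $|\ell_t|\le16j\|\zeta\|$. By (B.1), each row of $V_t^{-1}$ has $\|\cdot\|_\star$-norm at most $1$. Hence
$$\mathbb E_p\|\zeta\|\le\frac k{\lambda_1},\qquad\|\zeta\|\le\frac{2k}{\lambda_1\sigma}. \tag{B.2}$$

### B.4 Bias and Stability

**Lemma B.2.** For every comparator and every retained stage of the cell,
$$\mathbb E_\xi f^i_t(X_t)-f^i_t(x_t)\le\mathbb E_\xi\big[\mathbb E_p\ell_t-\ell_t(x)\big]+4\Lambda_2\sigma .$$

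*Proof.* By (B.2) and $1/N\le\sigma^2$, replacing $y^i_t$ by $f^i_t(X_t)$ changes $\ell_t$ by at most $\Lambda_2\sigma$. Make this replacement, and apply Lemma 4.2 with $\beta=\zeta/\|\zeta\|$. Since $\mathbb E_p\zeta=0$, it remains to show that
$$2\operatorname{tr}H\le\mathbb E_p\big[\zeta^\top H\zeta/\|\zeta\|\big]+\sigma .$$

Let $b$ be a top unit eigenvector of $H$, with eigenvalue $\rho\ge\operatorname{tr}H/k$, and let $a=V_t^{-\top}b$. By (B.1), $\|a\|_\star\ge1/\Gamma_1$. So one of two cases holds.

If $\mathbb E_p|\langle a,z\rangle|\ge1/(2\Gamma_1)$, then Cauchy–Schwarz and (B.2) give
$$\mathbb E_p\frac{\zeta^\top H\zeta}{\|\zeta\|}\ge\rho\,\frac{(\mathbb E_p|\langle b,\zeta\rangle|)^2}{\mathbb E_p\|\zeta\|}\ge\frac\rho{4\Gamma_1^2k\lambda_1}=2k\rho\ge2\operatorname{tr}H .$$

Otherwise $\sigma\|a\|_1\ge1/(2\Gamma_1)$. The last formula of Lemma 4.2 gives
$$\rho a=\lambda_1\int p_0\,\langle\xi,b\rangle\,\nabla f^i_t(\mu_t+\lambda_1V_t\xi),$$
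so $\rho\|a\|_1\le2\lambda_1$. Hence $2\operatorname{tr}H\le8k\lambda_1\Gamma_1\sigma\le\sigma$. ∎

**Lemma B.3.** In each cell, the minimum value of $\mathbb E_p\mathcal L+\mathcal R(p)$ increases by at least $\sum_t(\mathbb E_p\ell_t-2\Lambda_2\sigma)$, where the sum is over the cell's retained stages.

*Proof.* By the minimax theorem, there are distributions on the maximizers $\vartheta$, one for each $t$, such that $p$ still minimizes the objective when each $R_t$ is replaced by the corresponding average of the $R_{t,\vartheta}$.

All marginals $p(e)$ and $p(v,e)$ are positive. Otherwise, mixing in the uniform distribution with a small weight $s$ would gain order $s\log(1/s)$ and lose at most order $s$.

The averaged objective is at most the true one, with equality at $p$. By first-order optimality, the true objective at any $p'$ exceeds its minimum by at least the Bregman divergence of the averaged objective. It therefore suffices to show, for each $t$ in the cell and each maximizer $\vartheta$, that
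$$\mathbb E_p\ell_t-\mathbb E_{p'}\ell_t-\frac{D_{t,\vartheta}(p',p)}{\eta_1}-\frac1{\eta_2}\sum_e\mathrm{kl}\big(p'(e),p(e)\big)\le2\Lambda_2\sigma. \tag{B.3}$$

*The weights dominate the estimates.* Let $a=(a_u,a_M)\in\mathbb R^{I_t}$ and $Y=|\langle a,z\rangle|+\sigma\|a\|_1$, so that $Y\le3\|a\|_1$. We have
$$\mathbb E_p(\iota-L_1)_+\le\mathbb E_p\exp(\iota-1-L_1)\le(3/\sigma)^k\exp(-L_1)=\sigma/3 .$$
Hence $\mathbb E_p[\iota Y]\le(L_1+1)\|a\|_\star$. Now $\langle a,z\rangle$ equals $\langle a_u,v\rangle$ minus a function of $e$. Lemma B.1 and (B.1) thus give
$$\|P^{-\top}a_u\|\le3(L_1+1)\|V_t^\top a\| .$$
By duality, $\|V_t^{-1}(w,0)\|\le3(L_1+1)\|Pw\|$ for all $w$. The Lipschitz bound on $\ell_t$ now shows that
$$\ell^\circ(v,e):=\ell_t(v,e)-\ell_t(c(e),e)\qquad\text{satisfies}\qquad|\ell^\circ|\le\Lambda_1\nu_\vartheta .$$

*The plan given the gains.* Decompose
$$\mathbb E_p\ell_t-\mathbb E_{p'}\ell_t=\sum_e\big(p(e)-p'(e)\big)\mathbb E_p[\ell_t\mid e]+\sum_ep'(e)\sum_v\big(p(v\mid e)-p'(v\mid e)\big)\ell^\circ(v,e).$$
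For scalars $a>0$, $a'\ge0$ and $|y|\le1$,
$$(a-a')y-\mathrm{kl}(a',a)\le a\big(\exp(-y)-1+y\big)\le ay^2. \tag{B.4}$$
Apply this with $y=\eta_1\ell^\circ/\nu_\vartheta$ and multiply by $\nu_\vartheta/\eta_1$. The second sum minus $D_{t,\vartheta}/\eta_1$ is then at most $\sigma\Lambda_1\sum_ep'(e)\,\mathbb E_p[\nu_\vartheta\mid e]$.

*The gains.* Put $\chi(e)=\mathbb E_p[\ell_t-\sigma\Lambda_1\nu_\vartheta\mid e]$. The left side of (B.3) is now at most
$$\sigma\Lambda_1\mathbb E_p\nu_\vartheta+\sum_e\Big[\big(p(e)-p'(e)\big)\chi(e)-\frac{\mathrm{kl}(p'(e),p(e))}{\eta_2}\Big].$$
The first term is at most $\Lambda_2\sigma$. By (B.2) and Lemma B.1, we have $|\chi|\le\Lambda_2/\sigma$ and $\mathbb E_p|\chi|\le\Lambda_2$. So (B.4) with $y=\eta_2\chi$ bounds the sum by $\eta_2\mathbb E_p\chi^2\le\Lambda_2\sigma$. This proves (B.3). ∎

### B.5 Completing the Proof

Sum Lemma B.3 over the $Nm$ cells. The initial minimum is $\min\mathcal R$. The final minimum is at most $\mathcal L(u,e)+\max\mathcal R$ for any comparator $(u,e)\in\mathcal X$. Moreover,
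$$\max\mathcal R-\min\mathcal R=O\Big(k\log\frac k\sigma\Big)\cdot\Big(\frac{mn}{\eta_1}+\frac{Nn}{\eta_2}\Big).$$

Take expectations, apply Lemma B.2 and divide by $Nmn$. The expected average regret on the retained stages is at most
$$6\Lambda_2\sigma+O\Big(k\log\frac k\sigma\Big)\cdot\Big(\frac{\Lambda_1}{\sigma N}+\frac{\Lambda_2}{\sigma^2m}\Big).$$
Here $1/(\sigma N)\le\sigma$ and $1/(\sigma^2m)\le4h\sigma$. The other stages, the grid and the approximation by $f^i_t$ add $O(\sigma)$. The total is $\mathrm{poly}(k,\log N)\cdot\sigma$. ∎

## Appendix C: Proof of Proposition 3.3

These are the usual constructions for online and bandit linear optimization; see [10]. Take $\mathcal U=[-1,1]$.

**(a)** Let $c^i_t(x,a)=\frac12+\frac14\epsilon_ia$, with independent uniform signs $\epsilon_i$, and let all signals be zero. The costs lie in $[0,1]$ for $|a|\le2$. To keep $\epsilon_i$ hidden during rollout $i$, use independent signs $\epsilon_{i,t}$ at the different stages. The learner's expected cost is then $\frac12$. By Khintchine's inequality, the best plan gains
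$$\frac1{4NT}\sum_t\mathbb E\Big|\sum_i\epsilon_{i,t}\Big|\ge\frac1{4\sqrt{2N}}.$$
With zero signals, the two notions of regret coincide.

**(b)** Let $\gamma=\min\{\frac14,\frac T{8\pi\sqrt N}\}$, where $\pi$ is now the constant. Draw $\epsilon$ uniformly from $\{\pm1\}^T$. Draw independent $Z_i$ with density $\cos^2(\pi z/2)$ on $[-1,1]$, and set
$$c^i_t(x,a)=\tfrac12+\tfrac14Z_i+\gamma\epsilon_ta .$$

Flipping one $\epsilon_t$ has the same effect on $J_i$ as shifting $Z_i$ by at most $8\gamma/T$. The derivative of the square root of the density has squared $L_2$ norm $\pi^2/4$. So, given the past, the two laws of $J_i$ have Hellinger affinity at least $1-8\pi^2\gamma^2/T^2$.

The laws of the two full histories then have affinity at least $1-8\pi^2N\gamma^2/T^2$. Their total variation distance is at most $4\pi\gamma\sqrt N/T\le\frac12$. Hence $\mathbb E[\epsilon_ta^i_t]\ge-\frac12$ for all $i$ and $t$, and the regret against the plan $u=-\epsilon$ is at least $\gamma/2$.

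**(c)** Let the first $\lfloor h/2\rfloor$ stage costs be zero. Let every later stage cost equal the rollout cost from (b), with horizon $\lfloor h/2\rfloor$, evaluated at the first $\lfloor h/2\rfloor$ actions. This game is $(h,0)$-convex and gives the same information as in (b). Its regret is at least half as large. ∎
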